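# Equilibrium selection by network hitting times in continuous-time distributed seeking with private multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks which generalized Nash equilibrium is reached when the players estimate one another's decisions over a directed network and never exchange multipliers. We consider smooth, strongly monotone games with interval constraints and one shared convex constraint, which is active and nondegenerate at the variational equilibrium. The players start with exact estimates and equal multipliers. For a large observer gain $\eta$, the algorithm of Zou, Huang, Meng and Ren is shown to converge to an equilibrium within $O(1/\eta)$ of the variational one. Under a regularity condition on the start, the leading term of the displacement is expressed through the mean hitting times of a random walk on the network. For an affine constraint and unsaturated multipliers, the selection law is exact, and a local correction removes the displacement. Finally, under almost every small sinusoidal perturbation of the costs, curvature of the constraint makes the multipliers drift apart by an amount independent of $\eta$. For amplitude $\varepsilon$, this takes time of order $\eta^2/\varepsilon^2$ for a separable constraint and $\eta/\varepsilon^2$ in the presence of a mixed second derivative.

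**Keywords:** Generalized Nash equilibrium; Equilibrium selection; Distributed observer; Hitting time

## 1. Introduction

Games with a shared constraint describe competition for a common resource, such as bandwidth or grid capacity. When the constraint is active, there is typically a continuum of generalized Nash equilibria, which differ in the multipliers that the players attach to the resource (Facchinei & Kanzow, 2010; Rosen, 1965). The one with equal multipliers is called variational and is the usual benchmark (Kulkarni & Shanbhag, 2012). Convergence to an equilibrium therefore leaves open how the resource is divided.

Most distributed algorithms settle this by running a consensus protocol on the multipliers (Bianchi & Grammatico, 2021; Pavel, 2020; Yi & Pavel, 2019). Recent work dispenses with that exchange. Yin, Hong, and Elia (2026) proved convergence with private multipliers under shared linear equalities, and Yin (2026) gave sufficient conditions for quadratic games with linear inequalities. In both works, each player reads the true decisions that enter its constraints. Equal initial multipliers then stay equal, and the variational equilibrium is obtained.

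Zou, Huang, Meng, and Ren (2021) combined private multipliers with a distributed observer of the kind used in Gadjov and Pavel (2019) and Ye and Hu (2017). They allowed a nonlinear constraint and a directed graph. Their result is stated as convergence to a neighborhood of the equilibrium, with a radius that decays no faster than $\eta^{-1/2}$ in the observer gain $\eta$. In their algorithm, each player integrates the constraint violation at its own estimate. The estimation errors vanish, but their integrals remain in the multipliers. It is known that disagreement on a dual variable can prevent convergence (Hale, Nedić, & Egerstedt, 2017), and that decentralized integrators are sensitive to measurement bias (Weitenberg et al., 2019). To our knowledge, it has not been asked which equilibrium the network itself selects in the absence of any noise or bias.

This paper answers that question for smooth, strongly monotone games with one active, nondegenerate convex constraint, started with exact estimates and equal multipliers. There are three contributions.

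First, for large $\eta$ we prove exponential convergence to an exact equilibrium within $O(1/\eta)$ of the variational one. For regular starts, we compute the leading term from mean hitting times (Theorem 4.1).

Second, for an affine constraint and unsaturated multipliers, we characterize the limit exactly (Theorem 4.2). On every network, the limiting multipliers then differ for almost every initial profile. A correction that needs no additional online messages restores the variational equilibrium (Corollary 4.1).

Third, for a curved constraint, we show that generic small sinusoidal fluctuations of the costs make the effect accumulate, and we find the exact order of the time this takes (Theorem 4.3). A larger gain only postpones the departure from the variational equilibrium.

Section 2 relates the observer to random walks, and Section 3 formulates the problem. Section 4 contains the main results. Section 5 works out two examples, and Section 6 concludes.

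*Notations.* $\mathbf 1$ is the all-ones vector, $\mathbf e_j$ is the $j$th unit vector, and $\mathrm i$ is the imaginary unit. The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. Further, $P_S$ is the projection onto a closed convex set $S$, $\mathbb 1_S$ is the indicator of $S$, $\mathcal JF$ is the Jacobian of $F$, and $D^+$ is the upper Dini derivative. The mean of a periodic function is $\langle\cdot\rangle$. Constants denoted by $C$ or implied by $O(\cdot)$ do not depend on time or on the parameters $\eta,\varepsilon,\delta$.

## 2. Preliminaries

### 2.1. Graph theory

Let $\mathcal V=\{1,\dots,n\}$ with $n\ge2$. The weight $a_{ik}\ge0$ is positive when player $i$ receives information from player $k$, and $a_{ii}=0$. The graph is strongly connected throughout. Its Laplacian is given by $(Lu)_i=\sum_k a_{ik}(u_i-u_k)$. Let $\pi$ be the positive vector with $\pi^\top L=0$ and $\mathbf 1^\top\pi=1$, and let $\Pi=\mathrm{diag}(\pi)$.

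Fix $\kappa\ge0$. Let $L_j$ be $L$ without row and column $j$, and put $M_j=L_j+\kappa\,\mathrm{diag}\{a_{ij}\}_{i\ne j}$. Consider the continuous-time random walk that jumps from $l$ to $k\neq j$ at rate $a_{lk}$, and from $l$ to $j$ at rate $(1+\kappa)a_{lj}$. Let $\theta_{ij}$ be the time it needs to reach $j$ from $i$, with $\theta_{jj}=0$.

The matrix $-M_j$ generates this walk killed at $j$. It is Hurwitz, and $\mathbb P(\theta_{ij}>s)=(e^{-M_js}\mathbf 1)_i$ decays exponentially. Define

$$\tau_{ij}=\mathbb E\,\theta_{ij},\qquad v_{ij}=\mathrm{Var}\,\theta_{ij},\qquad T=[\tau_{ij}].$$

For $i\ne j$ we have $\tau_{ij}=(M_j^{-1}\mathbf 1)_i>0$ and $v_{ij}>0$. Absorption and hitting times have been used before to describe the speed and noise sensitivity of consensus (Jadbabaie & Olshevsky, 2019; Pirani & Sundaram, 2014).

The following facts are classical (Aldous & Fill, 2002; Doyle & Steiner, 2011).

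**Lemma 2.1.** *If $\kappa=0$, then $LT=\mathbf 1\mathbf 1^\top-\Pi^{-1}$ and $T\pi\in\mathrm{span}\{\mathbf 1\}$. Moreover, $u^\top Tu\le0$ whenever $\mathbf 1^\top u=0$.*

**Proof.** See Appendix A. ■

### 2.2. Distributed observer

Player $i$ keeps an estimate $\hat x_i=(\hat x_{ij})_{j\in\mathcal V}$ of a profile $x\in\mathbb R^n$. It sets $\hat x_{ii}=x_i$ and runs

$$\dot{\hat x}_{ij}=-\eta\Big[\sum_k a_{ik}(\hat x_{ij}-\hat x_{kj})+\kappa a_{ij}(\hat x_{ij}-x_j)\Big],\qquad j\ne i. \tag{1}$$

The choice $\kappa=1$ gives the observer of Zou et al. (2021), and $\kappa=0$ gives the estimate update of Gadjov and Pavel (2019). Put $\tilde x_{ij}=\hat x_{ij}-x_j$, and let the subscript $*j$ denote stacking over $i\ne j$. Then

$$\dot{\hat x}_{*j}=-\eta M_j\tilde x_{*j},\qquad \dot{\tilde x}_{*j}=-\eta M_j\tilde x_{*j}-\dot x_j\mathbf 1. \tag{2}$$

**Lemma 2.2.** *Let $x(\cdot)$ be continuously differentiable, and define $y_{*j}=M_j^{-1}\hat x_{*j}$ and $y_{jj}=0$. Then*

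$$\dot y_{ij}=-\eta\tilde x_{ij},\qquad y_{ij}=\tau_{ij}x_j+O(\|\tilde x\|). \tag{3}$$

*If $\tilde x(0)=0$ and $x(t):=x(0)$ for $t<0$, then also*

$$\eta\tilde x_{ij}(t)=-\int_0^{\eta t}\mathbb P(\theta_{ij}>s)\,\dot x_j(t-s/\eta)\,ds, \tag{4}$$

$$\hat x_{ij}(t)=\mathbb E\,x_j(t-\theta_{ij}/\eta). \tag{5}$$

**Proof.** Identity (3) follows from (2) and $\hat x_{*j}=x_j\mathbf 1+\tilde x_{*j}$. Variation of constants in (2) gives (4). By Fubini's theorem, the right side of (4) equals $\eta\,\mathbb E[x_j(t-\theta_{ij}/\eta)-x_j(t)]$, which proves (5). ■

## 3. Problem statement

Player $i$ chooses $x_i$ in a compact interval $\Omega_i$ of positive length. It minimizes $f_i(x)$ subject to the shared constraint $g(x)\le0$. Write $\Omega=\prod_i\Omega_i$, $F_i=\nabla_{x_i}f_i$, $G=\nabla g$ and $\Lambda=[0,\lambda_{\max}]$. A feasible profile is a *generalized Nash equilibrium* if no player can lower its cost by a feasible unilateral change.

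**Assumption 3.1** (*Smoothness and monotonicity*). The functions $f_i$ and $g$ are of class $C^3$ on $\mathbb R^n$, and $g$ is convex. For some $\omega>0$, $(F(x)-F(x'))^\top(x-x')\ge\omega\|x-x'\|^2$ for all $x,x'$.

Each player's problem is then convex. Hence $x$ is a generalized Nash equilibrium whenever

$$x_i=P_{\Omega_i}(x_i-F_i(x)-\lambda_iG_i(x)),\quad \lambda_i\ge0,\quad g(x)=0,\qquad i\in\mathcal V. \tag{6}$$

**Assumption 3.2** (*Active and nondegenerate constraint*). Condition (6) holds at some $x^*$ with a common multiplier $\lambda^*\in(0,\lambda_{\max})$. For no $i$ is $x_i^*-F_i(x^*)-\lambda^*G_i(x^*)$ an endpoint of $\Omega_i$. Moreover, $G_i(x^*)\ne0$ for some $i$ in the set $\mathcal I=\{i: x_i^*\in\mathrm{int}\,\Omega_i\}$.

The profile $x^*$ is the variational equilibrium. Assumption 3.2 amounts to strict complementarity and linear independence of the active constraints there.

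The algorithm of Zou et al. (2021) couples (1) with

$$\dot x_i=-x_i+P_{\Omega_i}\big(x_i-F_i(\hat x_i)-\lambda_iG_i(\hat x_i)\big), \tag{7a}$$

$$\dot\lambda_i=-\lambda_i+P_\Lambda\big(\lambda_i+g(\hat x_i)\big). \tag{7b}$$

To isolate the effect of the network, we give no player an initial advantage. The *start* $(x_0,\ell_0)\in\Omega\times\Lambda$ means that $x(0)=\hat x_i(0)=x_0$ and $\lambda_i(0)=\ell_0$ for all $i$. The sets $\Omega_i$ and $\Lambda$ are invariant under (7), and $\hat x_i\in\Omega$ by (5). The solution therefore exists for all $t\geq0$.

With full information, the multipliers would remain equal, and the players would follow the *reference trajectory* from $(x_0,\ell_0)$:

$$\dot x^{\rm r}=-x^{\rm r}+P_\Omega\big(x^{\rm r}-F(x^{\rm r})-\ell^{\rm r}G(x^{\rm r})\big),\qquad \dot\ell^{\rm r}=-\ell^{\rm r}+P_\Lambda\big(\ell^{\rm r}+g(x^{\rm r})\big). \tag{8}$$

**Definition 3.1.** A start is *regular* if the set of times at which $\ell^{\rm r}+g(x^{\rm r})\in\{0,\lambda_{\max}\}$ has measure zero. It is *unsaturated* if $0<\ell^{\rm r}+g(x^{\rm r})<\lambda_{\max}$ at all times.

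Our objective is to determine the limit of (1), (7) and its dependence on the graph.

**Remark 3.1.** Zou et al. (2021) treat the equilibrium as unique. When the constraint is active, strong monotonicity guarantees uniqueness only of the variational equilibrium. The distinction does not show in their simulation, where $g\approx-1.76$ at the reported limit. Their convergence theorem is not used below.

## 4. Main results

We first describe the equilibria near $x^*$. We then identify the selected one, for general and for affine constraints. The last subsection treats fluctuating costs.

### 4.1. Equilibria near the variational one

**Lemma 4.1.** *Under Assumptions 3.1–3.2, every reference trajectory converges to $z^*=\mathrm{col}(x^*,\lambda^*)$.*

**Proof.** See Appendix B. ■

Put $z=\mathrm{col}(x,\lambda_1)$ and $d=(\lambda_i-\lambda_1)_{i\ge2}$. For later use, we allow $F_i$ in (7a) to be replaced by $F_i+w_i(t)$, where $w$ is continuous and $w_i=0$ for $i\notin\mathcal I$. Until Section 4.4, this matters only in Lemma 4.2. When $z-z^*$, $d$, $\tilde x$ and $w$ are small, Assumption 3.2 reduces (7) to

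$$\dot x_i=\begin{cases}-F_i(\hat x_i)-\lambda_iG_i(\hat x_i)-w_i,& i\in\mathcal I,\\ x_i^*-x_i,& i\notin\mathcal I,\end{cases}\qquad \dot\lambda_i=g(\hat x_i). \tag{9}$$

Thus $\dot z=\Psi(z,d,\tilde x)-\mathrm{col}(w,0)$, where $\Psi$ is $C^2$ and does not depend on $\eta$.

Let $b=G(x^*)$ and $B=\mathrm{diag}(b)$. Let $J$ be the $\mathcal I\times\mathcal I$ block of $\mathcal JF(x^*)+\lambda^*\nabla^2g(x^*)$. The matrix $A=\partial_z\Psi(z^*,0,0)$ is block triangular, with diagonal blocks

$$-I\qquad\text{and}\qquad\begin{bmatrix}-J&-b_{\mathcal I}\\ b_{\mathcal I}^\top&0\end{bmatrix}.$$

If $\mathrm{col}(u,m)$ is a unit eigenvector of the second block, its eigenvalue has real part at most $-\omega\|u\|^2$. Also $u\ne0$, because $b_{\mathcal I}\neq0$. Hence $A$ is Hurwitz. In particular, all starts close enough to $z^*$ are unsaturated.

By the implicit function theorem, $\Psi(z,d,0)=0$ has a $C^2$ solution $z=Z(d)$ near $d=0$, with $Z(0)=z^*$. Its $x$-part $X(d)$ satisfies (6), so it is a generalized Nash equilibrium. Differentiating the equation gives

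$$X(d)=x^*-RB\,\mathrm{col}(0,d)+O(\|d\|^2). \tag{10}$$

Here $R$ vanishes outside its $\mathcal I\times\mathcal I$ block, which equals

$$J^{-1}-\frac{J^{-1}b_{\mathcal I}b_{\mathcal I}^\top J^{-1}}{b_{\mathcal I}^\top J^{-1}b_{\mathcal I}}.$$

Note that $RB\mathbf 1=Rb=0$. If $\mathcal I=\mathcal V$ and all $b_i\ne0$, the multipliers at $X(d)$ equal $-F_i(X(d))/G_i(X(d))$. In that case,

$$\|d\|\le C\|X(d)-x^*\|. \tag{11}$$

**Lemma 4.2.** *Suppose that Assumptions 3.1–3.2 hold, and let $\xi=z-Z(d)$. There are constants $\rho,\alpha,\eta_0>0$ and a norm $W$ of $(\xi,\tilde x)$, independent of $\eta$, with the following property. If $\eta\ge\eta_0$ and $W,\|d\|,\|w\|\le\rho$, then (9) holds and*

$$\dot\xi=A\xi-\mathrm{col}(w,0)+O\big((\|\xi\|+\|d\|)\|\xi\|+\|\tilde x\|\big), \tag{12}$$

$$D^+W\le-\alpha W+C\|w\|,\qquad \|\dot d\|\le C\|\tilde x\|,\qquad \|\dot z\|\le C(W+\|w\|). \tag{13}$$

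**Proof.** The bound on $\dot d$ follows from $\dot d_i=g(\hat x_i)-g(\hat x_1)$. Expanding $\Psi$ about $(Z(d),d,0)$ gives the bound on $\dot z$, and then (12).

Choose inner-product norms $|\cdot|_1$ and $|\cdot|_2$ in which the flows of $A$ and $-\mathrm{diag}\{M_j\}$ contract at positive rates $3\alpha$ and $\beta$. By (2) and (12), there is $C_0>0$ such that, in a small neighborhood independent of $\eta$,

$$\begin{aligned}D^+|\xi|_1&\le-2\alpha|\xi|_1+C_0(|\tilde x|_2+\|w\|),\\ D^+|\tilde x|_2&\le-\beta\eta|\tilde x|_2+C_0(|\xi|_1+|\tilde x|_2+\|w\|).\end{aligned}$$

Then $W=|\xi|_1+(\alpha/C_0)|\tilde x|_2$ satisfies (13) for large $\eta$ and small $\rho$. ■

### 4.2. The selected equilibrium

Along the reference trajectory, define $\sigma(t)=\mathbb 1_\Lambda(\ell^{\rm r}(t)+g(x^{\rm r}(t)))$ and

$$q_j=\int_0^\infty\sigma(t)\,e^{-\int_t^\infty(1-\sigma(s))ds}\,G_j(x^{\rm r}(t))\,\dot x_j^{\rm r}(t)\,dt. \tag{14}$$

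For an unsaturated start, $q_j$ is the line integral $\int G_j\,dx_j$, which measures the resource that player $j$ takes up on the way to $x^*$. Time spent in saturation discounts all earlier contributions.

**Theorem 4.1.** *Suppose that Assumptions 3.1–3.2 hold, and fix a start. For all sufficiently large $\eta$, the following statements hold for (1), (7).*

*(1) The pair $(x,\lambda)$ converges exponentially to a solution $(\bar x,\bar\lambda)$ of (6), the estimates converge to $\bar x$, and $\|\bar x-x^*\|\le C/\eta$.*

*(2) If the start is unsaturated, then $\dot\lambda_i=g(\hat x_i)$ for all $i$ and $t$.*

*(3) If the start is regular, then, as $\eta\to\infty$,*

$$\bar\lambda_i-\bar\lambda_k=-\frac1\eta\sum_j(\tau_{ij}-\tau_{kj})q_j+o(1/\eta), \tag{15}$$

$$\bar x=x^*+\frac1\eta RBTq+o(1/\eta). \tag{16}$$

**Proof.** We first consider bounded time intervals. Since $\Omega$ is compact, $\dot x$ is bounded uniformly in $\eta$, and (4) gives $\|\tilde x\|\le C/\eta$. Fix $i,k$, put $D=\lambda_i-\lambda_k$, and define

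$$\sigma_\eta=\int_0^1\mathbb 1_\Lambda\big(r(\lambda_i+g(\hat x_i))+(1-r)(\lambda_k+g(\hat x_k))\big)\,dr\in[0,1].$$

The derivative of $P_\Lambda$ is $\mathbb 1_\Lambda$ almost everywhere, so (7b) yields

$$\dot D=-(1-\sigma_\eta)D+\sigma_\eta\big(g(\hat x_i)-g(\hat x_k)\big),\qquad D(0)=0. \tag{17}$$

Hence $\|d(t)\|\le Ct/\eta$. The right side of the equation for $z$ is Lipschitz in $(z,d,\tilde x)$, and it reduces to (8) when $d=0$ and $\tilde x=0$. Write $z^{\rm r}=\mathrm{col}(x^{\rm r},\ell^{\rm r})$. By Gronwall's inequality, $z\to z^{\rm r}$ and $\dot z\to\dot z^{\rm r}$ uniformly on bounded intervals as $\eta\to\infty$.

Next we control the tail. Let $\rho'>0$. By Lemma 4.1, there is a time $t_1$, independent of $\eta$, such that $\sigma=1$ on $[t_1,\infty)$ and $W(t_1)+\|d(t_1)\|\le\rho'$ for all large $\eta$. As long as $W,\|d\|\le\rho$, (13) gives

$$W(t)\le\rho'e^{-\alpha(t-t_1)},\qquad \|d(t)\|\le\rho'(1+C/\alpha).$$

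Choose $\rho'$ so that $\rho'(1+C/\alpha)<\rho$. Then these bounds and (9) hold for all $t\ge t_1$. Consequently $d$ converges exponentially to some $\bar d$, while $z\to Z(\bar d)$ and $\tilde x\to0$ exponentially. Statement (2) follows from (9) on $[t_1,\infty)$ and from uniform convergence on $[0,t_1]$.

We now have $\|\dot x(t)\|\le Ce^{-\alpha t}$ for all $t\ge0$, uniformly in large $\eta$. Since $\theta_{ij}$ has an exponential tail, (4) implies

$$\eta|\tilde x_{ij}(t)|\le Ce^{-\alpha t}\int_0^\infty\mathbb P(\theta_{ij}>s)e^{\alpha s/\eta}ds\le Ce^{-\alpha t}.$$

Solving (17) gives

$$\eta D(\infty)=\int_0^\infty\sigma_\eta(t)\,e^{-\int_t^\infty(1-\sigma_\eta(s))ds}\;\eta\big(g(\hat x_i)-g(\hat x_k)\big)\,dt. \tag{18}$$

The integrand is bounded in modulus by $Ce^{-\alpha t}$. Thus $\|\bar d\|\le C/\eta$, and $\bar x=X(\bar d)$ completes the proof of (1).

Finally, let the start be regular. Then $\sigma_\eta\to\sigma$ almost everywhere on $[0,t_1]$, and both equal $1$ afterwards. For each $t>0$, dominated convergence in (4) gives

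$$\eta\tilde x_{ij}(t)\to-\tau_{ij}\dot x_j^{\rm r}(t). \tag{19}$$

Therefore

$$\eta\big(g(\hat x_i)-g(\hat x_k)\big)\to-\sum_j(\tau_{ij}-\tau_{kj})G_j(x^{\rm r})\dot x^{\rm r}_j.$$

Dominated convergence in (18) proves (15). Substituting (15) into (10) and using $RB\mathbf 1=0$ proves (16). ■

**Remark 4.1.** By (15), delay lowers a player's price. Player $i$ sees the consumption $q_j$ with mean lag $\tau_{ij}/\eta$, so its multiplier misses the amount $\tau_{ij}q_j/\eta$. This amount is not recovered when the estimates become exact.

### 4.3. Affine constraints

For an affine constraint, the expansion can be replaced by an identity.

**Theorem 4.2.** *Suppose that Assumptions 3.1–3.2 hold with $g(x)=b^\top x-b_0$. Let $\eta>0$ be any gain for which the solution from $(x_0,\ell_0)$ converges and satisfies $\dot\lambda_i=g(\hat x_i)$ for all $i$ and $t$. This includes all large gains when the start is unsaturated. Denote the limit by $(\bar x,\bar\lambda)$, and put $u=B(\bar x-x_0)$.*

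*(1) For some scalar $c$,*

$$\bar\lambda=c\mathbf 1-\eta^{-1}Tu. \tag{20}$$

*(2) The profile $\bar x$ lies in $\Omega_0=\{x\in\Omega:g(x)=0\}$ and solves*

$$\big(F(\bar x)-\eta^{-1}BTB(\bar x-x_0)\big)^\top(x-\bar x)\ge0,\qquad x\in\Omega_0. \tag{21}$$

*This variational inequality has a unique solution if $\kappa=0$ or $\eta\omega>\|BTB\|$.*

*(3) If $\kappa=0$, then*

$$u_i=-\pi_i\,g(x_0)+\eta\pi_i\sum_k a_{ik}(\bar\lambda_i-\bar\lambda_k),\qquad i\in\mathcal V. \tag{22}$$

*In this case the $\bar\lambda_i$ are all equal if and only if $B(x^*-x_0)=-g(x_0)\pi$.*

**Proof.** Since $g(\hat x_i)=g(x)+\sum_jb_j\tilde x_{ij}$, identity (3) gives

$$\frac{d}{dt}\Big(\lambda_i+\frac1\eta\sum_jb_jy_{ij}\Big)=g(x). \tag{23}$$

The right side does not depend on $i$. The limit is a rest point of (1), (7), so $\tilde x=0$ there and $g(\bar x)=0$. Thus $y_{ij}=\tau_{ij}x_j$ both initially and in the limit. Integrating the differences of (23) proves (20).

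At rest, (7a) states that $(F(\bar x)+B\bar\lambda)^\top(x-\bar x)\ge0$ for all $x\in\Omega$. Insert (20). The term $cb^\top(x-\bar x)$ vanishes on $\Omega_0$, which gives (21). The operator in (21) is strongly monotone if $\eta\omega>\|BTB\|$. If $\kappa=0$, it is strongly monotone on $\Omega_0$ by Lemma 2.1, because $\mathbf 1^\top B(x-x')=0$ for $x,x'\in\Omega_0$. Uniqueness follows in both cases.

Let $\kappa=0$. Applying $L$ to (20) and using Lemma 2.1 gives $\eta L\bar\lambda=\Pi^{-1}u-(\mathbf 1^\top u)\mathbf 1$. Since $\mathbf 1^\top u=-g(x_0)$, this is (22).

If the $\bar\lambda_i$ are equal, then $\bar x$ and $x^*$ both solve the variational inequality of $F$ on $\Omega_0$. Hence $\bar x=x^*$, and (22) gives the stated condition. Conversely, that condition makes $BTB(x^*-x_0)$ a multiple of $b$, by Lemma 2.1. Then $x^*$ solves (21), so $\bar x=x^*$, and (20) shows that the multipliers are equal. ■

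**Remark 4.2.** Equation (22) has the form of Kirchhoff's current law. Each player receives the share $\pi_i$ of the initial slack $-g(x_0)$, whatever its cost function. Any further amount is proportional to its price differences with its neighbors. On an undirected graph, Lemma 2.1 gives $Tu\in-nL^+u+\mathrm{span}\{\mathbf 1\}$, where $L^+$ is the pseudoinverse. Then (21) adds the penalty $\frac{n}{2\eta}u^\top L^+u$ to every cost. For $\kappa=0$, the whole run thus performs one proximal step from $x_0$ in the effective-resistance geometry of the network.

**Remark 4.3.** No choice of network removes the effect. For any $\kappa$, equal limiting multipliers in Theorem 4.2 force $\bar x=x^*$ and $TB(x^*-x_0)\in\mathrm{span}\{\mathbf 1\}$. If $b_j\neq0$, the vector $TB\mathbf e_j$ vanishes in position $j$ and nowhere else. The condition therefore confines $x_0$ to a proper affine subspace that does not depend on $\eta$.

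The selection law also suggests a correction. Suppose that player $i$ knows row $i$ of $T$. These numbers depend only on the observer weights, and they are the limit of the distributed flow $\dot\tau_{*j}=\mathbf 1-M_j\tau_{*j}$.

**Corollary 4.1.** *Suppose that Assumptions 3.1–3.2 hold. In (7b) only, replace $\hat x_{ij}$ by $\check x_{ij}=\hat x_{ij}+\tau_{ij}\dot{\hat x}_{ij}/\eta$. Then Theorem 4.1(1) remains true, and $\bar x=x^*+o(1/\eta)$ for every regular start. If $g$ is affine and the start is unsaturated, then $\bar x=x^*$ for all large $\eta$.*

**Proof.** For $i\neq j$, (2) gives $\check x_{ij}-x_j=\tilde x_{ij}-\tau_{ij}(M_j\tilde x_{*j})_i$. This is a linear function of $\tilde x$ that does not involve $\eta$. Hence the proofs of Lemma 4.2 and Theorem 4.1 remain valid up to (19), with $g(\check x_i)$ in place of $g(\hat x_i)$. Since $M_j\tau_{*j}=\mathbf 1$, (19) gives $\eta(\check x_{ij}-x_j)\to0$. Thus $\eta\bar d\to0$ by (18).

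For the last claim, (3) shows that $\eta(\check x_{ij}-x_j)$ is the derivative of $\tau_{ij}\hat x_{ij}-y_{ij}$. This quantity vanishes initially and in the limit. Therefore $\int_0^\infty(g(\check x_i)-g(x))dt=0$ for each $i$, and $\bar d=0$. ■

### 4.4. Fluctuating costs

With fixed costs, the displacement disappears as $\eta\to\infty$. We now show that this conclusion is fragile when $g$ is curved.

Return to the uncorrected algorithm, and start it at $(x^*,\lambda^*)$. Fix $\nu>0$ and $h\in\mathbb C^{\mathcal I}$. For $i\in\mathcal I$, add $w_i(t)x_i$ to the cost $f_i$, where $w_i(t)=\varepsilon\,\mathrm{Re}(h_ie^{\mathrm i\nu t})$ and $\varepsilon>0$. The periodic solution of $\dot\xi=A\xi-\mathrm{col}(w,0)$ has $x$-part $\varepsilon\chi(t)$, where $\chi_i=0$ for $i\notin\mathcal I$ and

$$\chi_{\mathcal I}(t)=\mathrm{Re}(\hat\chi e^{\mathrm i\nu t}),\qquad \Big(\mathrm i\nu I+J+\frac{b_{\mathcal I}b_{\mathcal I}^\top}{\mathrm i\nu}\Big)\hat\chi=-h. \tag{24}$$

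The matrix in (24) has positive definite Hermitian part, so $h\mapsto\hat\chi$ is a linear bijection. We distinguish three cases.

**(A)** The function $g$ is affine.

**(S)** On $\Omega$, $g(x)=\sum_lg_l(x_l)$, and $g_j''(x_j^*)>0$ for some $j\in\mathcal I$. Put $p=2$ and

$$\gamma_i=-\tfrac12\sum_l v_{il}\,g_l''(x_l^*)\,\langle\dot\chi_l^2\rangle.$$

**(M)** For some distinct $j,k\in\mathcal I$, $\partial_j\partial_kg(x^*)\ne0$. Put $p=1$ and

$$\gamma_i=\sum_l\tau_{il}\,\big\langle\chi_l\,(\nabla^2g(x^*)\dot\chi)_l\big\rangle.$$

Let $t_\delta=\inf\{t\geq0:\|d(t)\|\ge\delta\}$.

**Theorem 4.3.** *Suppose that Assumptions 3.1–3.2 hold, and fix $\nu$ and $h$. There are $\delta_0,c,C>0$ such that the following statements hold whenever $0<\delta\le\delta_0$ and $\max\{\varepsilon,1/\eta\}\le c\delta$.*

*(1) In case (A), $t_\delta=\infty$ and $\sup_t\|x(t)-x^*\|\le C(\varepsilon+1/\eta)$.*

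*(2) In cases (S) and (M), for $t\le t_\delta$,*

$$\lambda_i(t)-\lambda_k(t)=\frac{\varepsilon^2t}{\eta^p}\big(\gamma_i-\gamma_k+O(\delta)\big)+O(1/\eta). \tag{25}$$

*(3) In cases (S) and (M), the $\gamma_i$ are not all equal for almost every $h$. For each such $h$,*

$$c\,\frac{\delta\eta^p}{\varepsilon^2}\le t_\delta\le C\,\frac{\delta\eta^p}{\varepsilon^2}. \tag{26}$$

*If in addition $\mathcal I=\mathcal V$ and all $b_i\ne0$, then $\|x(t_\delta)-x^*\|\ge c\delta$.*

**Proof.** Take $c\le1$ and $\delta_0$ small, and let $t\le t_\delta$ be finite. Since $W(0)=0$, Lemma 4.2 gives $W\le C\varepsilon$ and $\|\dot z\|\le C\varepsilon$ on $[0,t]$. Using (4), (13), (2) and the time derivative of (9), in this order, we obtain

$$\|\tilde x\|+\|\dot d\|\le C\varepsilon/\eta,\qquad \|\dot{\tilde x}\|+\|\ddot x\|\le C\varepsilon. \tag{27}$$

The remainder in (12) is therefore $O(\delta\varepsilon)$. Comparing $\xi$ with the periodic solution of the linear equation gives, for $s\le t$,

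$$x-X(d)=\varepsilon\big(\chi+O(\delta+e^{-\alpha s})\big),\qquad \dot x=\varepsilon\big(\dot\chi+O(\delta+e^{-\alpha s})\big). \tag{28}$$

In particular, $x=x^*+O(\delta)$. By (9), $\lambda_i(t)-\lambda_k(t)=S_i-S_k$, where

$$S_i=\int_0^t\big(g(\hat x_i)-g(x)\big)ds.$$

*Case (A).* By (3), $S_i=-\eta^{-1}\sum_lb_l(y_{il}(t)-y_{il}(0))$. Hence $\|d(t)\|\le C/\eta$, which is at most $\delta/2$ for small $c$. This and (28) prove (1).

*Case (S).* Fix $i,l$ and let $Y(s)=x_l(s-\theta_{il}/\eta)$, so that $\hat x_{il}=\mathbb EY$ by (5). Shifting a bounded function by $r\ge0$ changes its integral over $[0,t]$ by $O(r)$. Hence

$$\int_0^t\big(\mathbb E\,g_l(Y)-g_l(x_l)\big)ds=O(1/\eta).$$

Taylor's formula about $\mathbb EY$ gives

$$\mathbb E\,g_l(Y)-g_l(\hat x_{il})=\tfrac12\big(g_l''(x_l^*)+O(\delta)\big)\mathrm{Var}\,Y.$$

For $s\ge1$ and $r\ge0$, we have $|x_l(s-r)-x_l(s)+r\dot x_l(s)|\le C\varepsilon r^2$. For $r\le s$ this follows from (27), and for $r>s\ge1$ it follows from $|\dot x_l|\le C\varepsilon$. Since $\theta_{il}$ has a finite fourth moment,

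$$\mathrm{Var}\,Y(s)=\eta^{-2}\big(v_{il}\dot x_l(s)^2+O(\varepsilon^2/\eta)\big),\qquad s\ge1.$$

For $s\le1$, $\mathrm{Var}\,Y(s)=O(\varepsilon^2/\eta^2)$. Integrating with (28) and summing over $l$ yields $S_i=\varepsilon^2t\eta^{-2}(\gamma_i+O(\delta))+O(1/\eta)$. This is (25).

*Case (M).* Here we must also bound the effect of the motion of $X(d)$ on the drift. Let $\mathcal B$ be the set of $C^1$ functions $\phi$ on $\{\|d\|\le\rho\}$ with $|\phi|\leq1$ and $\|\nabla\phi\|\le1$. Define

$$S_i(\phi)=\int_0^t\phi(d)\big(g(\hat x_i)-g(x)\big)ds,\qquad N=\sup_{i\in\mathcal V,\ \phi\in\mathcal B}|S_i(\phi)|<\infty.$$

Then $|\int_0^t\phi(d)\dot d_i\,ds|\le2N$ for $\phi\in\mathcal B$. Put $\zeta_{il}=y_{il}-\tau_{il}X_l(d)$. By (3) and (27),

$$\zeta_{il}=\tau_{il}(x_l-X_l(d))+O(\varepsilon/\eta)=O(\varepsilon),$$

$$\eta\big(g(\hat x_i)-g(x)\big)=-\sum_lG_l(x)\big(\tau_{il}\nabla X_l(d)^\top\dot d+\dot\zeta_{il}\big)+O(\varepsilon^2/\eta).$$

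Multiply the last identity by $\phi(d)$ and integrate. We have $G_l(x)=G_l(X(d))+O(\varepsilon)$. Since $X$ is $C^2$, the functions $\phi\,(G_l\circ X)\,\partial_mX_l$ have uniformly bounded $C^1$ norms. The terms containing $\dot d$ therefore contribute $O(N+\varepsilon^2t/\eta)$.

Integrate the terms containing $\dot\zeta_{il}$ by parts. The boundary values are $O(\varepsilon)$, and differentiating $\phi(d)$ contributes $O(\varepsilon^2t/\eta)$. Thus, uniformly in $\phi\in\mathcal B$,

$$\eta S_i(\phi)=\sum_l\int_0^t\phi(d)\,\zeta_{il}\,(\nabla^2g(x)\dot x)_l\,ds+O\big(N+\varepsilon+\varepsilon^2t/\eta\big). \tag{29}$$

The sum is $O(\varepsilon^2t)$. Taking the supremum gives $\eta N\le C(N+\varepsilon+\varepsilon^2t)$, so $N\le C(\varepsilon+\varepsilon^2t)/\eta$ for large $\eta$. Now take $\phi=1$ in (29) and insert (28). The result is $\eta S_i=\varepsilon^2t(\gamma_i+O(\delta))+O(\varepsilon)$, which proves (25).

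*Proof of (3).* Each difference $\gamma_j-\gamma_k$ is a real quadratic form in the real and imaginary parts of $\hat\chi$. In case (S), take $\chi=\mathbf e_j\cos\nu t$ and any $k\neq j$. Then

$$\gamma_j-\gamma_k=\tfrac14\nu^2\,v_{kj}\,g_j''(x_j^*)>0.$$

In case (M), take $\chi=\mathbf e_j\cos\nu t+\mathbf e_k\sin\nu t$. Then $\gamma_i=\frac\nu2(\tau_{ij}-\tau_{ik})\partial_j\partial_kg(x^*)$ for all $i$, so

$$\gamma_j-\gamma_k=-\tfrac12\nu\,(\tau_{jk}+\tau_{kj})\,\partial_j\partial_kg(x^*)\ne0. \tag{30}$$

A nonzero quadratic form vanishes only on a null set. By (24), the vector $\bar\gamma=(\gamma_i-\gamma_1)_{i\ge2}$ is thus nonzero for almost every $h$.

For such $h$, and for small $\delta_0$ and $c$, (25) gives

$$\tfrac12\|\bar\gamma\|\frac{\varepsilon^2t}{\eta^p}-\frac\delta2\le\|d(t)\|\le2\|\bar\gamma\|\frac{\varepsilon^2t}{\eta^p}+\frac\delta2,\qquad t\le t_\delta.$$

Hence $t_\delta$ is finite and satisfies (26). The last claim follows from (11) and $\|x-X(d)\|\le C\varepsilon$, after decreasing $c$. ■

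**Remark 4.4.** The distance $c\delta$ in Theorem 4.3 depends on neither $\eta$ nor $\varepsilon$, and the frequency $\nu$ is arbitrary. With full information, the same perturbation keeps $x$ within $O(\varepsilon)$ of $x^*$ for all time, because $A$ is Hurwitz. Time-scale separation is therefore not uniform in time. Formula (30) is an area rule of the kind known from the rectification of vibrations (Brockett, 1989). Its coefficient is the commute time between the two players.

**Remark 4.5.** Only constraints that are affine on $\Omega$ avoid the drift for all games and all capacity levels. For any other $g$, either a mixed derivative is nonzero on an open subset of $\Omega$, or $g$ is separable on $\Omega$ and some $g_j''$ is positive on an open subset. Choose $x^*$ in that subset with $G(x^*)\neq0$. The constraint $g(x)\le g(x^*)$ and the map $F(x)=x-x^*-\lambda^*G(x^*)$ then fall under (M) or (S).

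## 5. Examples

Take three players with $a_{12}=a_{21}=a_{23}=a_{31}=1$, all other weights zero, and $\kappa=1$. Solving $M_j\tau_{*j}=\mathbf 1$ gives

$$T=\frac12\begin{bmatrix}0&1&4\\1&0&2\\1&3&0\end{bmatrix}.$$

First, let $f_i=\frac12(x_i-5)^2$, $\Omega_i=[-1,3]$, $g(x)=x_1+x_2+x_3-3$ and $\lambda_{\max}=10$. Every point of $\Omega_0$ is a generalized Nash equilibrium. The variational one is $x^*=\mathbf 1$, with $\lambda^*=4$.

Start at $x_0=0$ and $\ell_0=4$, and write $x^{\rm r}=(1+r)\mathbf 1$ and $\ell^{\rm r}=4+m$. While no projection is active, $\dot r=-r-m$ and $\dot m=3r$, so $3r^2+m^2\le3$. It follows that $|m|<2$ and $|m+3r|\le2\sqrt3<4$. No projection ever becomes active, and the start is unsaturated. For all large $\eta$, solving (21) gives the exact limit

$$\bar x=\frac{3}{12\eta^2+24\eta+13}\begin{bmatrix}4\eta^2+10\eta+8\\4\eta^2+6\eta+2\\4\eta^2+8\eta+3\end{bmatrix}=\mathbf 1+\frac1{2\eta}\begin{bmatrix}1\\-1\\0\end{bmatrix}+O(\eta^{-2}).$$

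The order $1/\eta$ in Theorem 4.1 is therefore sharp. Although the game and the start are symmetric, player 2, the only one that hears both opponents directly, receives the smallest share.

Second, keep the graph and take $g(x)=\sum_ix_i^2+x_1x_2+x_2x_3-4$, the three-player version of the constraint in Zou et al. (2021). Consider any game satisfying Assumptions 3.1–3.2 with $\mathcal I=\mathcal V$, and choose $h$ so that $\chi=(\cos\nu t,\sin\nu t,0)^\top$. Then $\gamma=\frac\nu4(-1,1,-2)^\top$. By (25), the gap $\lambda_2-\lambda_3$ grows at the leading rate $3\nu\varepsilon^2/(4\eta)$ until $t_\delta$. Reversing the direction of the cycle reverses the drift.

## 6. Conclusion

For strongly monotone games with one active, nondegenerate shared constraint, we have determined which equilibrium observer-based seeking with private multipliers selects at large gain. The first-order answer for regular starts is given by the mean hitting times of the network. For affine constraints and unsaturated multipliers the answer is exact, and the displacement can be cancelled locally. For curved constraints, generic small sinusoidal fluctuations of the costs turn the displacement into a drift, which a larger gain slows but does not stop. Several shared constraints, and the course of the drift far from the variational equilibrium, are not treated here.

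## Appendix A. Proof of Lemma 2.1

For $i\ne j$, we have $(LT)_{ij}=(L_j\tau_{*j})_i=1$. The identity $\pi^\top LT=0$ then forces $(LT)_{jj}=1-1/\pi_j$, which proves the formula for $LT$. It follows that $LT\pi=0$, so $T\pi\in\mathrm{span}\{\mathbf 1\}$.

If $\mathbf 1^\top u=0$ and $r=-Tu$, then $u=\Pi Lr$. Using $\pi^\top L=0$ again,

$$-u^\top Tu=r^\top\Pi Lr=\tfrac12\sum_{i,k}\pi_ia_{ik}(r_i-r_k)^2\ge0.$$

## Appendix B. Proof of Lemma 4.1

We use the regularized gap function of Fukushima (1992), as in Liang, Yi, and Hong (2017). Let $K=\Omega\times\Lambda$, $z=\mathrm{col}(x,\ell)$, and

$$\bar F(z)=\mathrm{col}(F(x)+\ell G(x),-g(x)),\qquad H=P_K(z-\bar F(z)).$$

Then (8) reads $\dot z=H-z$. On $K$, the symmetric part of $\mathcal J\bar F$ is bounded below by $\mathrm{diag}\{\omega I,0\}$. Since $\bar F(z^*)^\top(z-z^*)\ge0$ on $K$, it follows that $\bar F(z)^\top(z-z^*)\ge\omega\|x-x^*\|^2$.

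Define

$$V(z)=\max_{z'\in K}\Big\{\bar F(z)^\top(z-z')-\tfrac12\|z-z'\|^2\Big\}+\tfrac12\|z-z^*\|^2.$$

The unique maximizer is $H$, so $V$ is $C^1$ and

$$\dot V=(\bar F(z)+H-z^*)^\top\dot z-\dot z^\top\mathcal J\bar F(z)\dot z.$$

The projection inequality gives $(\dot z+\bar F(z))^\top(H-z^*)\le0$. Therefore

$$\dot V\le-\bar F(z)^\top(z-z^*)\le-\omega\|x-x^*\|^2.$$

Consider a trajectory with $x\equiv x^*$, and choose $i\in\mathcal I$ with $b_i\ne0$. Since $x_i^*$ is interior, $\dot x_i=0$ implies $F_i(x^*)+\ell b_i=0$, so $\ell=\lambda^*$. LaSalle's invariance principle on the compact invariant set $K$ (Khalil, 2002, Theorem 4.4) gives $z\to z^*$.
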